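\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\N{\mathbb{N}}
\def\R{\mathbb{R}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\sgn}{sgn}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{notation}[theorem]{Notation}

\title{Maximal Spectral Rigidity of Schr\"odinger Operators\\ on the Line with Stable Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
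\maketitle

\begin{abstract}
In this paper, we ask how much of a heavy tailed potential can be read from the large eigenvalues of a stochastic operator. We consider $-\Delta+|x|^m+S(x)$ on the whole real line, where $S$ is a two-sided symmetric $\alpha$-stable L\'evy process. For $\alpha<2$ and $m>\max\{1+1/\alpha,\,2/\alpha\}$, we prove that the eigenvalues outside any bounded set almost surely determine the entire path $S$ up to reflection. In particular the spectrum is maximally rigid: the outside configuration determines the exact positions of the eigenvalues inside. Djellouli had shown that it determines their number when $m>2+2/\alpha$. The jumps are essential. When $S$ is a Brownian motion, we prove that maximal rigidity fails for every $m>3/2$ and that number rigidity fails for $3/2<m<3$, so the known Brownian exponent $3$ is sharp.
\end{abstract}

\section{Introduction}
Suppose that the points of a point process lying in a bounded set are hidden. The process is number rigid if the remaining points reveal how many were hidden, and maximally rigid if they also reveal where the hidden points were.

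Number rigidity goes back to \cite{GP,HS}. For the spectra of random Schr\"odinger operators it has been proved through determinantal structure \cite{Buf}, through Feynman--Kac formulas \cite{GGL,GGLL}, and recently through a pathwise criterion that tolerates heavy tails \cite{Dj}. Maximal rigidity is known for processes of a rather different kind, such as stealthy processes \cite{GL}, the zeros of certain Gaussian entire functions \cite{KN}, hyperplane intersection processes \cite{KL}, and Baire generic ergodic processes \cite{Bj}. We are not aware of an earlier example among random Schr\"odinger operators whose noise has infinitely many degrees of freedom.

In this paper, we show that the operators with stable perturbations studied in \cite{Dj} are such examples when they act on the whole line, and that their Brownian counterparts are not.

\subsection{Motivation and Set-Up}

\begin{definition}
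A locally finite point process $\Pi$ on $\R$ is \emph{number rigid} if, for every bounded Borel set $B$, the count $|\Pi\cap B|$ is almost surely equal to a measurable function of $\Pi\cap B^c$. It is \emph{maximally rigid} if the same is true of the configuration $\Pi\cap B$.
\end{definition}

Let $S_+$ and $S_-$ be independent copies of a symmetric $\alpha$-stable L\'evy process started at $0$, where $0<\alpha\le2$. For $\alpha=2$ we take standard Brownian motion. Put $S(\pm x)=S_\pm(x)$ for $x\geq0$, and
\[\hat H=-\Delta+|x|^m+S(x)\quad\text{on }L^2(\R).\]
Almost surely $S(x)=\mathrm o(|x|^\beta)$ at infinity for every $\beta>1/\alpha$. So for $m>1/\alpha$ the spectrum is a sequence of simple eigenvalues $\lambda_1<\lambda_2<\cdots\to\infty$, which we denote by $\Pi=\Pi(S)$. Our starting point is the following result.

\begin{prop}[{\cite[Section 2.3]{Dj}}]\label{prop:Dj}
If $0<\alpha\le2$ and $m>2+2/\alpha$, then $\Pi$ is number rigid.
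\end{prop}

The proof treats the noise as an error term and shows that it displaces the eigenvalues too little to conceal a missing one. From that point of view heavy tails are an obstacle, and the required exponent grows as $\alpha$ decreases. But the displacements also carry information, which suggests a question. \emph{Do the large eigenvalues remember the noise well enough to locate the small ones?}

\begin{remark}
Classical inverse spectral theory suggests that they should not. Even the complete spectrum does not determine a confining potential: the harmonic oscillator has an infinite dimensional isospectral class \cite{MT}. Moreover, finitely many eigenvalues can be inserted or removed by commutation \cite{De}. Recovery of a well up to reflection is known under additional hypotheses in the semiclassical setting \cite{CdV,GW}, where one is given a spectrum for every small value of Planck's constant. The result closest in spirit to ours is due to Hald \cite{Ha}, who showed that an interior discontinuity of a Sturm--Liouville problem on a compact interval can be read from the eigenvalues. In our setting the jumps are dense and unbounded, and the distant ones move the eigenvalues far more than any fixed jump does.
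\end{remark}

\subsection{New Results}

\begin{theorem}\label{thm:main}
Let $0<\alpha<2$ and
\begin{equation}\label{eq:m}
m>\max\Big\{1+\frac1\alpha,\ \frac2\alpha\Big\}.
\end{equation}
There is a Borel set $\Omega_0$ of paths, of probability one, with the following property. If $S,\tilde S\in\Omega_0$ and the sets $\Pi(S)$ and $\Pi(\tilde S)$ differ in only finitely many points, then $\tilde S=S$ or $\tilde S=S(-\,\cdot\,)$.
\end{theorem}
\begin{proof}See Sections \ref{sec:weyl}--\ref{sec:main}.\end{proof}

\begin{corollary}\label{cor:max}
Let $0<\alpha<2$ and assume \eqref{eq:m}. For every bounded Borel set $B$, the path $S$ is almost surely a measurable function of $\Pi\cap B^c$, up to reflection. In particular, $\Pi$ is maximally rigid.
\end{corollary}
\begin{proof}
We may take $\Omega_0$ to be invariant under reflection. The Borel map $S\mapsto\Pi(S)\cap B^c$ is injective on $\Omega_0\cap\{S(1)>S(-1)\}$, so it has a Borel inverse there \cite[Corollary 15.2]{Ke}. Almost surely this set contains $S$ or its reflection, and these have the same spectrum.
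\end{proof}

Condition \eqref{eq:m} is strictly weaker than $m>2+2/\alpha$, and for $\alpha\geq1$ it halves the exponent. The restriction $\alpha<2$ cannot be removed.

\begin{theorem}\label{thm:BM}
Let $\alpha=2$ and $m>3/2$. Then $\Pi$ is not maximally rigid. If in addition $m<3$, then $\Pi$ is not number rigid.
\end{theorem}
\begin{proof}See Section \ref{sec:BM}.\end{proof}

The statistic behind Theorem \ref{thm:main} is the \emph{parity} of the number of eigenvalues below $\kappa^2$. For large $\kappa$, hiding finitely many eigenvalues changes this square wave by at most a global sign. We show that its Fourier transform in a window of large $\kappa$ has a spike at frequency $2y$ precisely when $S$ jumps at $y$ or at $-y$. The height of the spike gives the size of the jump. Its phase is turned one way or the other, according to the side of the jump, by an angle that the distant noise produces. Since $S$ is the sum of its jumps, this recovers the path.

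\begin{remark}
The argument uses both halves of the line, and we make no claim about the half-line operator also treated in \cite{Dj}. We do not know whether \eqref{eq:m} is optimal. For Brownian motion we leave open the case $m\le3/2$, and number rigidity at $m=3$.
\end{remark}

\begin{notation}
We write $f\lesssim g$ if $f\le Cg$ for a constant $C$, and $f\asymp g$ if $f\lesssim g\lesssim f$. The jump of $S$ at $y$ is $\Delta S(y)$, and $\gamma_t$ is the centered Gaussian density with variance $t^2$.
\end{notation}

\section{Applications}

\subsection{Harmonic Oscillator with Stable Perturbations}
The operator $-\Delta+x^2+S(x)$ on $\R$ lies outside the range of Proposition \ref{prop:Dj} for every $\alpha$. By Corollary \ref{cor:max}, its spectrum is maximally rigid for all $1<\alpha<2$. By Theorem \ref{thm:BM}, at $\alpha=2$ it is not even number rigid. The same discontinuity at $\alpha=2$ occurs for every $m\in(3/2,3)$.

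\subsection{Schr\"odinger Operator with Brownian Perturbations}
For $\alpha=2$, Proposition \ref{prop:Dj} and Theorem \ref{thm:BM} together give a phase transition at $m=3$. The spectrum is not number rigid for $3/2<m<3$. For $m>3$ it is number rigid but not maximally rigid. Thus, on the line, the exponent $2+2/\alpha$ of \cite{Dj} is sharp if and only if $\alpha=2$.

\subsection{Identifying Deleted Eigenvalues}
For the Gaussian projected perturbed lattices of \cite{DGL}, one can at best tell how many points were deleted, and not which ones \cite[Example 2.8]{DGL}. Under the hypotheses of Theorem \ref{thm:main}, the laws of $\{\lambda_n:n\notin A\}$ and $\{\lambda_n:n\notin A'\}$ are mutually singular for all distinct finite sets $A,A'\subset\N$, even of equal size. Indeed, the two images of $\Omega_0$ are disjoint analytic sets, so a Borel set separates them.

\section{Proof of New Results}

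\subsection{Weyl Phases}\label{sec:weyl}
Until Section \ref{sec:BM} we assume $\alpha<2$ and \eqref{eq:m}. Let $K\to\infty$ be a parameter and set
\[L=\log K,\qquad I=[K-2L^2,K+2L^2],\qquad I'=[K-L^2,K+L^2],\]
\[X=(K+3L^2)^{2/m},\qquad b=X^{(m-1)/3},\qquad \delta=X^{1+1/\alpha}K^{-2}.\]
Then $b^3X\asymp K^2$. Condition \eqref{eq:m} says exactly that $\delta$ and $X^{1/\alpha}/K$ are bounded by negative powers of $K$. It also forces $m>3/2$.

We abbreviate ``with probability tending to one'' by w.h.p. We write $Y\prec D$ if $|Y|\le K^\epsilon D$ w.h.p.\ for every $\epsilon>0$, and call $Y$ \emph{negligible} if $Y\prec K^{-n}$ for every $n$.

For $x\geq0$ put $q_\pm(x)=x^m+L+S_\pm(x)$. W.h.p.\ $|S_\pm(x)|\le L+x^m$ for all $x$, so that $q_\pm\geq0$, and we work on this event. Let $\psi_\pm$ be the square integrable solution of $-\psi''+q_\pm\psi=\kappa^2\psi$ on $[0,\infty)$, and define
\[M_\pm(\kappa)=\frac{\psi_\pm'(0)}{\psi_\pm(0)},\qquad R_\pm(\kappa)=\frac{M_\pm-i\kappa}{M_\pm+i\kappa}.\]
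These functions are meromorphic. The identity $M|\psi(0)|^2=\kappa^2\|\psi\|^2-\int(|\psi'|^2+q|\psi|^2)$ shows that $\Im(M_\pm/\kappa)>0$ when $\Im\kappa>0$. Hence $|R_\pm|\le1$ in the closed upper half-plane. For $\kappa\in I$ take $\psi_\pm$ real and define continuous phases by
\[\kappa\psi_\pm(0)=A_\pm\sin\Theta_\pm,\qquad-\psi_\pm'(0)=A_\pm\cos\Theta_\pm,\qquad\Theta_\pm(K)\in[0,\pi).\]
Then $R_\pm=e^{2i\Theta_\pm}$. The standard formula $dM/d(\kappa^2)=\|\psi\|^2/\psi(0)^2$ gives
\begin{equation}\label{eq:thetaprime}
\Theta_\pm'=A_\pm^{-2}\big(2\kappa^2\|\psi_\pm\|^2-\psi_\pm(0)\psi_\pm'(0)\big).
\end{equation}
Finally set
\[\Theta=\Theta_++\Theta_-,\qquad\omega=\Theta_+-\Theta_-,\qquad\sigma=\mathbf 1_I\sgn\sin\Theta.\]
Matching $\psi_+$ and $\psi_-$ at the origin shows that $\kappa^2-L\in\Pi$ if and only if $\sin\Theta(\kappa)=0$. Lemma \ref{lem:omega} will show that $\Theta'>0$ on $I$ w.h.p. In that case $\sigma$ changes sign exactly at these points, so the large eigenvalues determine $\sigma$ up to a global sign.

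\subsection{Estimates on a Half-Line}
In this section we fix one side and mostly drop the subscript $\pm$. We need two elementary devices.

First, by a union bound over dyadic $\ell$, w.h.p.\ there is no $\ell\in[1,2X]$ for which $S$ has a jump larger than $(2L^2\ell)^{1/\alpha}$ in $[0,\ell]$. Let $\mathcal G$ be an event on which this holds. Let $\eta$ be predictable, for either direction of time, and bounded on $\mathcal G$ by a deterministic function $\bar\eta$. Removing the larger jumps and using the It\^o isometry gives
\begin{equation}\label{eq:ito}
\E\Big[\mathbf 1_{\mathcal G}\Big|\int_0^\ell\eta\,dS\Big|^2\Big]\le L^C\ell^{2/\alpha-1}\int_0^\ell\bar\eta^2,\qquad
\E\Big[\mathbf 1_{\mathcal G}\sum_{x\le\ell}\Delta S(x)^2\Big]\le L^C\ell^{2/\alpha}.
\end{equation}

Second, put $\xi=S-S(X)$ and $E=\kappa^2-L-S(X)$, so that
\[\psi''=(x^m+\xi-E)\psi.\]
W.h.p.\ $|S(X)|\le K$, and then $\kappa\in I$ implies $E\in\mathcal E:=[(K-3L^2)^2,(K+3L^2)^2]$. For $E\in\mathcal E$ let $x_0=E^{1/m}\le X$. Take $\psi$ positive near infinity, with $b\psi(x_0)^2+b^{-1}\psi'(x_0)^2=1$. For \emph{fixed} $E$ and $x\le x_0$, the values $\psi(x)$, $\psi'(x)$ and $\xi(x)$ depend only on the increments of $S$ to the right of $x$. So \eqref{eq:ito} applies to them in reversed time. A second moment bound that is uniform in $E\in\mathcal E$ then yields a bound in $L^2(I,d\kappa)$, by Fubini's theorem and Markov's inequality. Bounds of the form $\prec$ obtained in this way hold simultaneously for any $O(L)$ values of $\ell$.

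Let $p(x)=b^2+|x^m-E|$. On $[0,2X]$ we have $p\asymp b^2+b^3|x-x_0|$.

\begin{lemma}\label{lem:apriori}
W.h.p., for all $E\in\mathcal E$,
\begin{equation}\label{eq:apriori}
p^{1/2}\psi^2+p^{-1/2}\psi'^2\asymp1\ \text{ on }[0,x_0],\qquad b\psi^2+b^{-1}\psi'^2\lesssim e^{-b(x-x_0)}\ \text{ on }[x_0,\infty).
\end{equation}
Consequently, for $\kappa\in I$ and $0\le y\le X/2$,
\begin{equation}\label{eq:mass}
A^2\asymp K,\qquad\int_y^\infty\psi^2\asymp X/K.
\end{equation}
On the same event, these bounds hold for all the paths $\pm(S+J\mathbf 1_{[z,\infty)})$ with $0<z\le X/2$ and $|J|\le X^{1/\alpha}$.
\end{lemma}

\begin{proof}
Let $\epsilon>0$ be small and $\beta=1/\alpha+\epsilon<m-1$. We claim that
\begin{equation}\label{eq:p}
K^{3\epsilon}(1+|x-X|)^\beta\lesssim p(x)\qquad(x\geq0,\ E\in\mathcal E).
\end{equation}
The distance $r=X-x_0\lesssim L^2X/K$ is $O(L^2)$ if $m\geq2$, and at most $X^{1/2}$ otherwise. So $(1+r)^\beta/b^2$ is bounded by a negative power of $K$. The same is true of $d^\beta/(b^3d)$ for $1\le d\le2X$. This proves \eqref{eq:p} for $x\le2X$, and for larger $x$ we have $p\asymp x^m$.

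Cut $[0,X]$ into $\lceil KX\rceil$ closed cells of equal length $h\asymp1/K$, numbered from the right. Let $o_j$ be the oscillation of $S$ on the $j$th cell, and let $w_j$ be the maximum of $1/p$ there. We show that, in probability and uniformly in $E$,
\begin{equation}\label{eq:small}
\sup_x|\xi(x)|/p(x)\to0,\qquad\sum_jo_jw_j\to0.
\end{equation}
The first statement follows from \eqref{eq:p}, because $|\xi(x)|\le L(1+|x-X|)^\beta$ for all $x$ w.h.p. For the second, the variables $h^{-1/\alpha}o_j$ are i.i.d., their law does not depend on $K$, and they have a finite moment of order $1/\beta<2$. By the Marcinkiewicz--Zygmund strong law there is $\mu$, with $0\le\mu\lesssim h^{1/\alpha}\le h^{1/2}$, such that w.h.p.
\[\Big|\sum_{j\le n}(o_j-\mu)\Big|\le Lh^{1/\alpha}n^\beta\le K^{2\epsilon}(nh)^\beta\lesssim K^{-\epsilon}/w_n\quad\text{for all }n.\]
The sequence $w_n$ is unimodal, neighboring terms are comparable, and $\max w_n/\min w_n\lesssim K^2$. Hence $\sum|w_n-w_{n+1}|/w_n\lesssim L$. Summation by parts gives $\sum o_jw_j\lesssim K^{-\epsilon}L+K^{1/2}Lb^{-3}$, which tends to $0$ since $m>4/3$.

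The modifications of $S$ in the statement change both quantities in \eqref{eq:small} by $O(X^{1/\alpha}/K^2)$. It therefore suffices to deduce \eqref{eq:apriori} from $|\xi|\le p/4$ and $\sum o_jw_j\le1$.

Choose $C_0$ so that $|x^m-E|\geq2b^2$ when $|x-x_0|\geq C_0/b$. For $|x-x_0|\le C_0/b$ we have $|\psi''|\lesssim b^2|\psi|$, and Gr\"onwall's inequality gives \eqref{eq:apriori}. To the right of this interval $x^m+\xi-E\geq b^2$. There $\psi$ is positive and convex with $\psi'\le-b\psi$, which gives the exponential bound.

To the left we use the Liouville--Green variables (see \cite[Chapter 6]{Ol}). For $|v|\le p(x)/4$ set
\[k=(E-x^m-v)^{1/2},\qquad\rho=k^{-1/2},\qquad Z(x,v)=\rho\psi'-\rho'\psi-i\psi/\rho,\]
where primes denote $x$-derivatives at fixed $v$. Since $k^2\asymp p$ and $|k'|\lesssim k^2$, we have $|Z|^2\asymp p^{1/2}\psi^2+p^{-1/2}\psi'^2$. Differentiation gives
\begin{equation}\label{eq:Z}
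\partial_xZ=-ikZ+\big((\xi-v)\rho-\rho''\big)\psi,\qquad|\psi|\le\rho|Z|,\qquad|\partial_v^nZ|\lesssim p^{-n}|Z|\quad(n=1,2).
\end{equation}
On each cell, truncated at $x_0-C_0/b$, let $v$ be the value of $\xi$ at its right endpoint. Crossing the $j$th cell and then updating $v$ changes $\log|Z|$ by $O(o_jw_j+\int|\rho\rho''|)$, because $h/k\lesssim1/p$. Moreover
\begin{equation}\label{eq:rho}
|\rho\rho''|\lesssim x^{m-2}p^{-3/2}+x^{2m-2}p^{-5/2},
\end{equation}
and this has integral $O(1)$ over $[0,x_0]$. Thus $|Z|\asymp1$, which proves \eqref{eq:apriori}.

The estimate for $A$ and the upper bound on the integral in \eqref{eq:mass} follow at once. On $[X/2,3X/4]$ we have $|\psi''|\lesssim K^2|\psi|$ and $K\psi^2+\psi'^2/K\asymp1$. So the average of $\psi^2$ over each subinterval of length $1/K$ is $\gtrsim1/K$, which gives the lower bound.
\end{proof}

Each phase turns at speed $X$. The next lemma shows that their difference is nearly constant on $I$.

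\begin{lemma}\label{lem:omega}
W.h.p.\ $\Theta'\asymp X$ on $I$. Moreover $\|\omega'\|_{L^2(I)}\prec\delta$.
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:thetaprime} and \eqref{eq:mass}. For the second, let
\[G(t)=\frac1{2\sqrt{|1-t^m|}}\Big|\int_t^1\frac{ds}{\sqrt{|1-s^m|}}\Big|,\qquad g(x)=\frac{x_0}E\,G\Big(\frac x{x_0}\Big).\]
The function $G$ is the solution of $2(1-t^m)G'-mt^{m-1}G=-1$ that is analytic at $t=1$. Both $G$ and $G'$ are bounded, and $G'(0)=-1/2$. The derivatives $G''$ and $G'''$ are bounded away from the origin, and are $O(t^{m-2})$ and $O(t^{m-3})$ near it. Put
\[Q=g\big(\psi'^2+(E-x^m-\xi)\psi^2\big)-g'\psi\psi'.\]
Since $2(E-x^m)g'-mx^{m-1}g=-1$, we have $dQ=-(\psi^2+2g'\xi\psi^2+g''\psi\psi')\,dx-g\psi^2\,dS$. Therefore
\begin{equation}\label{eq:virial}
\|\psi\|^2=Q(0)-\int_0^\infty2g'\xi\psi^2\,dx-\int_0^\infty g''\psi\psi'\,dx-\int_0^\infty g\psi^2\,dS.
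\end{equation}
We show that each integral is $\prec\delta/K$ in $L^2(I)$. By \eqref{eq:apriori}, the range $x>2X$ is negligible throughout.

The first integral is $\prec K^{-2}X^{1/\alpha}\cdot X/K=\delta/K$. If $m\le3$, the bound $|\psi\psi'|\lesssim1$ shows that the second is $O(K^{-2})$, and $K^{-2}\lesssim\delta/K$ in this case. If $m>3$, then $g''(0)=0$ and the second integral equals $-\frac12\int g'''\psi^2=O(K^{-3}X^{-1})$.

For the third, note that $|g\psi^2|\lesssim XK^{-2}p^{-1/2}$ on $[0,x_0]$, and that $\int_0^{x_0}p^{-1}\lesssim Lb^{-3}$. By \eqref{eq:ito}, on the good event the integral over $[0,x_0]$ has second moment at most
\[L^C(XK^{-2})^2X^{2/\alpha-1}b^{-3}\asymp L^C(\delta/K)^2.\]
After an integration by parts, the integral over $[x_0,\infty)$ is $\lesssim XK^{-2}\int_{x_0}^\infty|S(x)-S(x_0)|e^{-b(x-x_0)}dx$. This obeys the same moment bound, by \eqref{eq:ito} and Minkowski's inequality.

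Finally,
\[Q(0)=G(0)E^{1/m-1}\big(A^2-L\psi(0)^2\big)+\frac{\psi(0)\psi'(0)}{2E},\qquad E/\kappa^2-1\prec X^{1/\alpha}K^{-2}.\]
Substituting \eqref{eq:virial} into \eqref{eq:thetaprime} gives $\|\Theta_\pm'-2G(0)\kappa^{2/m}\|_{L^2(I)}\prec\delta$. The main term is the same on both sides and cancels in $\omega'$.
\end{proof}

The next two lemmas describe the low frequencies of $R$.

\begin{lemma}\label{lem:F}
Let $1\le\ell\le X/2$. W.h.p.\ there is a function $F_\ell$, analytic on the rectangle $I+i[0,1]$, with
\[|F_\ell(\kappa)|\lesssim e^{-2\ell\Im\kappa},\qquad\|R-F_\ell\|_{L^2(I)}\prec\ell^{1/\alpha}K^{-2}+\ell^{m-1}K^{-3}.\]
\end{lemma}

\begin{proof}
For $x\le\ell$ put $k(x)=(\kappa^2-q(x))^{1/2}$, and let
\[F_\ell=\exp\Big(2i\int_0^\ell k\Big)\frac{\psi'(\ell)-ik(\ell)\psi(\ell)}{\psi'(\ell)+ik(\ell)\psi(\ell)}.\]
W.h.p.\ $0\le q\le K^2/2$ on $[0,X/2]$. On the rectangle we then have $\Re k\asymp|k|\asymp K$ and $\Im k\geq\Im\kappa$. Together with $\Im(\psi'(\ell)/\psi(\ell))\geq0$, this gives analyticity and the first bound.

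For real $\kappa$ put $Y(x)=\exp(-i\int_x^\ell k)\,Z(x,\xi(x))$. Apply It\^o's formula in reversed time, at fixed $E$. By \eqref{eq:Z} and \eqref{eq:rho},
\[Y(0)-Y(\ell)=\int_0^\ell\eta\,dS+O\Big(\ell^{m-1}K^{-3}+K^{-4}\sum_{x\le\ell}\Delta S(x)^2\Big),\]
where $\eta$ is predictable in reversed time and $|\eta|\lesssim K^{-2}$. Since $|Y|\asymp1$, we have
\[|R-F_\ell|\lesssim|Y(0)-Y(\ell)|+LK^{-2}+\ell^{m-1}K^{-3}.\]
Here we used that $Z/\bar Z$ equals $R+O(LK^{-2})$ at $x=0$, and equals the fraction in $F_\ell$ up to $O(\ell^{m-1}K^{-3})$ at $x=\ell$. Now apply \eqref{eq:ito}, recalling that $\ell^{1/\alpha}\le K$.
\end{proof}

The following is a first Born approximation; compare the $A$-amplitude representation of $M$ in \cite{Si}.

\begin{lemma}\label{lem:born}
$\displaystyle\Big\|4K^2R(\kappa)+L+\int_0^\infty e^{2i\kappa x}\,dS(x)\Big\|_{L^2(I+i)}\prec K^{-1}$.
\end{lemma}

\begin{proof}
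Fix $\kappa\in I+i$, and define $R_x$ like $R$ with $\psi'(x)/\psi(x)$ in place of $M$. Then $|R_x|\le1$ and $\partial_xR_x=-2i\kappa R_x+(2i\kappa)^{-1}q(1-R_x)^2$. Hence
\[R_x=-\frac1{2i\kappa}\int_x^\infty e^{2i\kappa(u-x)}q(u)(1-R_u)^2\,du.\]
Replacing $(1-R_u)^2$ by $1$ and integrating by parts gives
\[R_x^0=-\frac1{4\kappa^2}\Big(q(x)+\int_x^\infty e^{2i\kappa(u-x)}\,dq(u)\Big),\qquad|R_x-R_x^0|\lesssim\frac1K\int_x^\infty e^{-2(u-x)}q(u)|R_u|\,du.\]
Write $\|f\|_*=\int_0^\infty e^{-x}|f_x|\,dx$. Cutting the last integral at $u=L^2$ shows that $\|R-R^0\|_*$ and $|R_0-R_0^0|$ are both at most $L^CK^{-1}\|R\|_*$, plus a negligible term. The first of these bounds lets us replace $\|R\|_*$ by $2\|R^0\|_*$ in the second. By \eqref{eq:ito} with $\ell=2L^2$, both $\|R^0\|_*$ and $R^0_0$ are $\prec K^{-2}$ in $L^2(I+i)$. So $R-R_0^0\prec K^{-3}$ in that norm, and $\kappa^2$ may be replaced by $K^2$ in $R^0_0$. It remains to note that $q(0)=L$ and $\int_0^\infty e^{2i\kappa u}\,d(u^m)=\Gamma(m+1)(-2i\kappa)^{-m}=O(K^{-1})$.
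\end{proof}

\subsection{The Parity Statistic}
Let $\tau$ be a negative power of $2$ such that $\tau\asymp1/L$ if $m>2+2/\alpha$, and $\tau\asymp K^{\epsilon_0}/X$ otherwise. Here $\epsilon_0>0$ is a small constant. Put
\[\vartheta=\min\{1,K\delta\},\qquad a=\omega(K),\qquad f_y(s)=\gamma_L(s-K)e^{-2isy},\]
and for $y>0$ define
\[T(y)=-4\pi iK^2\int_{I'}f_y(s)\,(\gamma_\tau*\sigma)(s)\,ds,\qquad
B_\pm(y)=\int_0^\infty e^{2iK(x-y)-2L^2(x-y)^2-2\tau^2x^2}\,dS_\pm(x).\]
The last integral is defined pathwise by integration by parts, so it is linear in the path.

\begin{prop}\label{prop:parity}
For each $n\in\N$, w.h.p.
\[\sup_{1/n\le y\le n}\big|T(y)-e^{-ia}B_+(y)-e^{ia}B_-(y)\big|\le\vartheta L^{-3}.\]
\end{prop}

For an even potential, $\sigma$ is exactly the boundary value of $\frac4\pi\Im\artanh R$. This is the familiar relation between a spectral shift function and the argument of a Herglotz function, used for inverse problems by Gesztesy and Simon \cite{GS}. Lemma \ref{lem:omega} lets us keep this relation approximately without any symmetry.

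\begin{proof}
For $\tau\le t\le1$ let $F_\pm^t$ be the function of Lemma \ref{lem:F} with $\ell=L^2/t$. Then $\ell^{m-1}\lesssim K\ell^{1/\alpha}$. This is clear if $\tau\asymp1/L$, and otherwise it follows from $\ell\le X$ and $m-1-1/\alpha\le m/2$. Hence
\begin{equation}\label{eq:Ft}
\|R_\pm-F_\pm^t\|_{L^2(I)}\prec t^{-1/\alpha}K^{-2},\qquad|F_\pm^t|\lesssim e^{-2L^2}\ \text{ on }I+it.
\end{equation}

\emph{Step 1: linearization.} For $s\in I'$ let
\[P_s=\tfrac12\big(e^{-i\omega(s)}R_++e^{i\omega(s)}R_-\big).\]
This function is analytic and bounded by $1$ in the upper half-plane, and on $I$ it equals $e^{i\Theta(\kappa)}\cos(\omega(\kappa)-\omega(s))$. For $-1<\varrho<1$ we have $\Im\artanh(\varrho e^{i\theta})=\frac12\arctan\frac{2\varrho\sin\theta}{1-\varrho^2}$. So $\frac4\pi\Im\artanh(\varrho e^{i\theta})$ differs from $\sgn\sin\theta$ by $O(\min\{1,(1-\varrho)/|\sin\theta|\})$. With $\nu=1-K^{-10}$ and $\Xi=\min\{K^{10},1/|\sin\Theta|\}$, it follows that on $I$
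\[\Big|\sigma(\kappa)-\frac4\pi\Im\artanh(\nu P_s(\kappa))\Big|\lesssim\Xi(\kappa)\Big(K^{-10}+(\kappa-s)\int_s^\kappa\omega'(u)^2\,du\Big).\]
Since $\Theta'\asymp X$, the average of $\Xi$ over any subinterval of $I$ of length $\tau\geq1/X$ is $O(L)$. Multiply by $\gamma_\tau(s-\kappa)$ and integrate over $s\in I'$ and $\kappa\in I$. Using $\int_c^\infty v\gamma_\tau(v)\,dv=\tau^2\gamma_\tau(c)$, the result is
\[\lesssim L^3K^{-10}+\tau^2\int_I\omega'(u)^2\int_I\gamma_\tau(\kappa-u)\Xi(\kappa)\,d\kappa\,du\ \prec\ K^{-10}+\tau^2\delta^2.\]

Next write $\artanh(\nu\zeta)=\nu\zeta+\zeta^2\Phi(\zeta)$, where $\Phi$ is analytic and $|\Phi|\lesssim L$ on the closed unit disc. Define $\hat P_s$ like $P_s$, with $F_\pm^\tau$ in place of $R_\pm$. Then
\[P_s^2\,\Phi(P_s)=(P_s-\hat P_s)^2\,\Phi(P_s)+\hat P_s(2P_s-\hat P_s)\,\Phi(P_s).\]
The first term is controlled by \eqref{eq:Ft}. The second is analytic, and its integral over $I$ against $\gamma_\tau(s-\kappa)$ is negligible. To see this, move the contour to $I+i\tau$ and note that the two vertical sides are at distance at least $L^2$ from $s$. We conclude that
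\begin{equation}\label{eq:linear}
\Big\|\gamma_\tau*\sigma-\frac2\pi\Im\big(e^{-i\omega}(\gamma_\tau*R_+)+e^{i\omega}(\gamma_\tau*R_-)\big)\Big\|_{L^1(I')}\prec\tau^2\delta^2+\tau^{-2/\alpha}K^{-4}.
\end{equation}

\emph{Step 2: freezing the phase.} We have $\gamma_\tau=\gamma_1+\sum_t\Gamma_t'$, where $t$ runs over the powers of $2$ in $[\tau,1/2]$ and $\Gamma_t(\kappa)=\int_{\kappa/2t}^{\kappa/t}\gamma_1$. The function $\Gamma_t$ is entire, and $|\Gamma_t(\kappa)|\lesssim e^{-c(\Re\kappa/t)^2}$ for $|\Im\kappa|\le t$. Split $R_\pm=(R_\pm-F_\pm^t)+F_\pm^t$ on $I$. Young's inequality for the first part and the same contour shift for the second give
\[\|\gamma_1*R_\pm\|_{L^2(I')}\prec K^{-2},\qquad\|\Gamma_t*R_\pm\|_{L^2(I')}\prec t^{1-1/\alpha}K^{-2}.\]
Let $\varphi$ be the product of $e^{\mp i\omega}-e^{\mp ia}$ with either $f_y$ or $\bar f_y$. By Lemma \ref{lem:omega}, $\|\varphi\|_{L^2(I')}+\|\varphi'\|_{L^2(I')}\prec\delta$ uniformly for $y\le n$. Also $\varphi$ is negligible at the endpoints of $I'$. Integration by parts gives
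\[\int_{I'}\varphi\cdot(\gamma_\tau*R_\pm)\prec\delta K^{-2}(1+\tau^{1-1/\alpha}).\]
At this cost we may replace $\omega$ by $a$ when we integrate \eqref{eq:linear} against $f_y$.

\emph{Step 3: the main term.} The integrals over $I'$ can now be extended to $\R$ with negligible error. The function $\gamma_\tau*R_\pm$ is analytic and bounded by $1$ in the upper half-plane. Moving the contour to height $2yL^2$ shows that $|\int\bar f_y\cdot(\gamma_\tau*R_\pm)|\le e^{-2y^2L^2}$, which is negligible. In $\int f_y\cdot(\gamma_\tau*R_\pm)=\int(f_y*\gamma_\tau)R_\pm$ we move the contour to height $1$, apply Lemma \ref{lem:born}, and evaluate the Gaussian integrals. This gives
\[4K^2\int f_y\cdot(\gamma_\tau*R_\pm)+B_\pm(y)\prec K^{-1},\]
since the constant $L$ contributes only $O(Le^{-2y^2L^2})$.

Altogether, the supremum in the proposition is
\[\prec K^2\tau^2\delta^2+\tau^{-2/\alpha}K^{-2}+\delta(1+\tau^{1-1/\alpha})+K^{-1}.\]
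If $m\le2+2/\alpha$, then $\vartheta\asymp1$ and this expression is $\lesssim K^{2\epsilon_0}X^{2/\alpha}K^{-2}+\delta+K^{-1}$. For small $\epsilon_0$ this is at most a negative power of $K$. If $m>2+2/\alpha$, then $\vartheta=X^{1+1/\alpha}/K$ is itself at most a negative power of $K$, and the expression is $\prec\vartheta^2+K^{-1}$. In both cases we gain a power of $K$ over $\vartheta$.
\end{proof}

To tell the two sides apart, we need to know that the angle $a$ is not degenerate. Let $a^*$ be the value of $a$ for the path $-S$.

\begin{lemma}\label{lem:angle}
W.h.p.\ $|\sin a|$, $|\cos a|$ and $|\sin(a-a^*)|$ are all at least $\vartheta L^{-2}$.
\end{lemma}

\begin{proof}
Let $J_0=\vartheta K/(XL)\le X^{1/\alpha}/L$. The number of jumps of $S_+$ in $[0,X/2]$ with size in $[J_0,2J_0]$ is Poisson with mean $\gtrsim L^\alpha$, so w.h.p.\ there is one. Let $z$ be the position of the first such jump, and condition on everything except its size $J$. The conditional density of $J$ is $O(1/J_0)$.

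The event that \eqref{eq:mass} holds for both $S_+$ and $-S_+$, for every value of $J\in[J_0,2J_0]$, is determined by the conditioning. By Lemma \ref{lem:apriori} it holds w.h.p. On this event, the variational formula $\partial_JM_+=-\int_z^\infty\psi_+^2/\psi_+(0)^2$ gives, for continuous determinations of the angles modulo $\pi$,
\[-\partial_Ja=KA_+^{-2}\int_z^\infty\psi_+^2\asymp X/K,\qquad\partial_Ja^*\asymp X/K.\]
So each of $a$ and $a-a^*$ ranges over an interval of length $O(\vartheta/L)$ and has conditional density $O(L/\vartheta)$. The exceptional probability is $O(1/L)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:main}
We first check that $B_\pm$ detects the jumps, at all points simultaneously. Fix $n$, and call a jump of $S_\pm$ in $[0,2n]$ large if its absolute size exceeds $L^{-1/10}$. Large jumps have intensity $O(L^{1/5})$. So w.h.p.\ they are $L^{-1/2}$-separated, and their absolute sizes sum to at most $L$. Let $S^\circ$ be $S_\pm$ with these jumps removed. By Doob's inequality, $\sup_{x\le2n}|\int_0^xe^{2iKu}\,dS^\circ(u)|\to0$ in probability.

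The Gaussian weight in $B_\pm(y)$ has total variation at most $2$, and the range $x>2n$ is negligible for $y\le n$. Hence, up to an error that tends to $0$ in probability uniformly for $y\le n$, the integral $B_\pm(y)$ equals the contribution of the large jump at distance less than $\frac12L^{-1/2}$ from $y$. There is at most one such jump. If $\Delta S_\pm(y)\neq0$, it is eventually the jump at $y$, and its weight tends to $1$. Otherwise its size tends to $0$, because the path is continuous at $y$.

By the Borel--Cantelli lemma we can now choose a deterministic sequence $K_j\to\infty$ and a Borel set $\Omega_0$ of probability one, on which the following hold along that sequence.
\begin{enumerate}
\item[(i)] Eventually $\Theta'>0$ on $I$, and the conclusions of Lemma \ref{lem:angle} and of Proposition \ref{prop:parity} (for each fixed $n$) hold.
\item[(ii)] $B_\pm(y)\to\Delta S_\pm(y)$ for every $y>0$.
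\item[(iii)] Both $S_+$ and $S_-$ have jumps, never at the same point. Moreover $S_\pm(x)$ is the limit as $n\to\infty$ of the sum of its jumps in $[0,x]$ of absolute size above $2^{-n}$.
\end{enumerate}
The last property is the L\'evy--It\^o decomposition of a symmetric stable process with $\alpha<2$. We may assume that $\Omega_0$ is invariant under reflection and under $S\mapsto-S$.

Let $S,\tilde S\in\Omega_0$ have spectra that differ in finitely many points. For large $K_j$ we have $\tilde\sigma=\pm\sigma$, and so $\tilde T=\pm T$. We absorb the sign by adding $\pi$ to $\tilde a$ when necessary. Put
\[U=B_++B_-,\qquad V=B_+-B_-,\qquad u=\Delta S_++\Delta S_-,\qquad v=\Delta S_+-\Delta S_-.\]
Then $U\to u$ and $V\to v$ pointwise. The functions $u,v$ are real, and $|u|=|v|\not\equiv0$. The same holds with tildes. By (i), at every $y>0$,
\begin{equation}\label{eq:compare}
U\cos a-iV\sin a=\tilde U\cos\tilde a-i\tilde V\sin\tilde a+\mathrm o(\vartheta L^{-2}).
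\end{equation}
Pass to a subsequence along which $a\to a_\infty$ and $\tilde a\to\tilde a_\infty$. Then $u\cos a_\infty=\tilde u\cos\tilde a_\infty$ and $v\sin a_\infty=\tilde v\sin\tilde a_\infty$. Squaring and adding gives $|u|=|\tilde u|$.

Suppose that $\cos a_\infty\neq0$. Then $\tilde u=\varepsilon u$ for a constant $\varepsilon=\pm1$. By (iii), $\tilde S_++\tilde S_-=\varepsilon(S_++S_-)$. Hence $\tilde U=\varepsilon U$ holds \emph{exactly} for every $K$, and \eqref{eq:compare} becomes
\[(\cos a-\varepsilon\cos\tilde a)\,U-i(\sin a)\,V+i(\sin\tilde a)\,\tilde V=\mathrm o(|\sin a|).\]
Divide by the largest modulus of the three coefficients and pass to a further subsequence. We obtain $c_1u-ic_2v+ic_3\tilde v=0$ with real constants, not all zero. The real part gives $c_1=0$, and then $|v|=|\tilde v|$ forces $\tilde v=v$ or $\tilde v=-v$. If $\cos a_\infty=0$, the same argument applies with $(u,\cos)$ and $(v,\sin)$ interchanged.

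In all cases $\tilde u=\pm u$ and $\tilde v=\pm v$. By (iii), after reflecting $\tilde S$ if necessary, either $\tilde S=S$ or $\tilde S=-S$. Suppose the latter. Then $\tilde a\equiv a^*$ modulo $\pi$, and \eqref{eq:compare} reads
\[\bar\zeta B_++\zeta B_-=\mathrm o(\vartheta L^{-2}),\qquad\zeta=e^{ia}+e^{i\tilde a}.\]
At a jump point $y$ of $S_+$, the left side has modulus at least $|\zeta|(|\Delta S_+(y)|-\mathrm o(1))$. But $|\zeta|\geq|\sin(a-a^*)|\geq\vartheta L^{-2}$, a contradiction. \qed

\subsection{Proof of Theorem \ref{thm:BM}}\label{sec:BM}
Here $m>3/2$, and the notation of Sections \ref{sec:weyl}--\ref{sec:main} is no longer in force. We insert an eigenvalue by commutation and show that the new potential still has a Brownian law, up to absolute continuity. The idea that a Riccati transformation of this type can preserve Brownian motion is familiar from \cite{MY,OY}.

Let $q$ be continuous on $\R$ with $q(x)\to\infty$ as $|x|\to\infty$. Call $(\lambda,a)$ \emph{admissible} if $\lambda$ lies below the spectrum of $-\Delta+q$ and the solution of
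\[-\phi''+q\phi=\lambda\phi,\qquad\phi(0)=1,\quad\phi'(0)=a\]
is positive and is square integrable at neither end. This means that $a$ lies strictly between the logarithmic derivatives at $0$ of the two decaying solutions. So all pairs with $0<a<1$ and $\lambda$ sufficiently negative are admissible. For an admissible pair put $w=\phi'/\phi$ and $\tilde q=q-2w'$. The commutation formula \cite{De} gives
\begin{equation}\label{eq:darboux}
\operatorname{spec}(-\Delta+\tilde q)=\operatorname{spec}(-\Delta+q)\cup\{\lambda\},\qquad\tilde q(0)=2\lambda+2a^2-q(0).
\end{equation}
We call $\tilde B=\tilde q-\tilde q(0)-|x|^m$ the \emph{path} of $\tilde q$.

Let $\psi_0$ be the ground state of $-\Delta+|x|^m$, with eigenvalue $r_1$, and put $W=-\psi_0'/\psi_0$. Then $W$ is odd and $W^2-W'=|x|^m-r_1$. As $x\to\infty$,
\[W\sim x^{m/2},\qquad W'=O(x^{m/2-1}),\qquad W''=O(x^{m/2-2}).\]
The last two bounds follow by integrating $(W'\psi_0^2)'=-(x^m)'\psi_0^2$ and $(W''\psi_0^2)'=(2W'^2-(x^m)'')\psi_0^2$ over $[x,\infty)$.

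\begin{lemma}\label{lem:ac}
Let $B$ be a two-sided Brownian motion, let $q=W^2+W'+B$, and let $\Omega_0$ have full Wiener measure. Almost surely, $\tilde B\in\Omega_0$ for Lebesgue almost every admissible $(\lambda,a)$.
\end{lemma}

\begin{proof}
Put $v=w-W$, $u=v'$, $F=w^2-W^2$ and $\mu=-\lambda-2a^2$. Then
\begin{equation}\label{eq:uF}
B=u+F+\lambda,\qquad\tilde B=-u+F+\mu,\qquad F'=2wu+2W'v,
\end{equation}
and $(v(0),u(0))=(a,\mu+a^2)$. Let $(a,\mu)$ be uniform on a large square. Let $\P$ be the law of $(v,u)$ when $B$ is a Brownian motion independent of $(a,\mu)$, and let $\tilde\P$ be its law when $\tilde B$ is. In both cases the solution is run until explosion. On the positive half-line, $u$ has drift $-F'$ under $\P$ and $+F'$ under $\tilde\P$. By Girsanov's theorem with localization, for paths restricted to $[-x,x]$ that do not explode there,
\[d\tilde\P/d\P=e^{G_++G_-},\qquad G_+=2\int_0^xF'\,du,\]
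where $G_-$ is the mirror image of $G_+$. It\^o's formula gives
\begin{equation}\label{eq:G}
G_++2\log\phi(x)=\big[2wu^2+4W'vu\big]_0^x-\int_0^x\big(2u^3+6W'u^2+4W''vu\big).
\end{equation}

We estimate this as $x\to\infty$, $\P$-almost surely on the admissible event $\mathcal A$. Let $\epsilon>0$ be small. On $\mathcal A$ we have $w>0$ eventually. So the equation $v'=B-\lambda-(w+W)v$ gives $v=O(x^{1/2+\epsilon}/W)$, and $w\sim W$. Let $dU=dB-2WU\,dx$ with $U(0)=0$. This process is Gaussian with variance $O(1/W)$, and the law of the iterated logarithm gives $U=O(x^\epsilon W^{-1/2})$. From $(u-U)'=-2w(u-U)-2vU-2W'v$ we get $u=U+\mathrm o(W^{-1/2})$.

It follows that $W'vu\to0$ and that $W''vu$ is integrable. So is $u^3$, since $m>3/2$. Next, multiply the identity
\[(1-4Wu^2)\,dx=d(u^2)-2u\,dB+(4vu^2+4W'vu)\,dx\]
by $W'/W=O(1/x)$ and integrate over $[1,x]$. Every term on the right stays bounded, the first after an integration by parts. Thus $6\int_0^xW'u^2=\frac32\log W(x)+O(1)$. Since $wu^2\geq0$ eventually, \eqref{eq:G} shows that $\phi(x)^2W(x)^{3/2}e^{G_+}$ has a positive lower limit. The negative half-line is symmetric.

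From now on write $W=W(x)$ with $x$ large. Let $\mathcal C_{x,n}$ be the event that there is no explosion on $[-x,x]$, that
\begin{equation}\label{eq:C}
\max_{[-1,1]}\phi\le n,\qquad\phi(\pm x)\geq W,\qquad|v(\pm x)|\le W/2,\qquad|u(\pm x)|\le nW^{-1/2},
\end{equation}
and that $\phi(\pm x)^2W^{3/2}e^{G_\pm}\geq1/n$. We have shown that $\epsilon_n:=\limsup_{x\to\infty}\P(\mathcal A\setminus\mathcal C_{x,n})$ tends to $0$.

Now fix $\tilde B$, so that $w$ solves $w'=w^2-|\cdot|^m+r_1-\tilde B+\mu$ with $w(0)=a$. The map $(a,\mu)\mapsto(w(x),w(-x))$ has Jacobian of absolute value
\[\mathcal J=\phi(x)^2\phi(-x)^2\int_{-x}^x\phi^{-2}.\]
For two parameter values we have the Wronskian identity
\[(\mu_1-\mu_2)\int_{-x}^x\frac1{\phi_1\phi_2}=\Big[\frac{w_1-w_2}{\phi_1\phi_2}\Big]_{-x}^x.\]
So the map is injective, and $|\mu_1-\mu_2|\le n^2/W$ if both values satisfy \eqref{eq:C}. By \eqref{eq:uF}, $w(\pm x)^2=W^2+\tilde B(\pm x)-\mu+u(\pm x)$. Therefore \eqref{eq:C} confines each of $w(\pm x)$ to an interval of length $O_n(W^{-3/2})$, and the integral of $\mathcal J$ over the parameters satisfying \eqref{eq:C} is $O_n(W^{-3})$.

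On $\mathcal C_{x,n}$ we have $n^4W^3\mathcal Je^{G_++G_-}\geq1$. Let $\mathbb W$ be Wiener measure, and let $D$ be a Borel set of paths depending only on a bounded interval. For large $x$,
\[\P(\mathcal C_{x,n},\,\tilde B\in D)\le n^4W^3\,\tilde\E\big[\mathcal J;\,\mathcal C_{x,n},\,\tilde B\in D\big]\le C_n\mathbb W(D).\]
Hence $\P(\mathcal A,\,\tilde B\in D)\le C_n\mathbb W(D)+\epsilon_n$. This extends to all Borel sets $D$ by the monotone class theorem. Take $D=\Omega_0^c$, let $n\to\infty$, and then let the square exhaust the plane.
\end{proof}

Suppose that $\Pi$ is maximally rigid. Applying the definition to the sets $[-n,n]$ gives a set $\Omega_0$ of full Wiener measure, on which any two spectra that differ in finitely many points are equal. Fix $q$ for which the conclusion of Lemma \ref{lem:ac} holds, and use $(c,a)$ as coordinates in place of $(\lambda,a)$, where $c=\tilde q(0)$. By Fubini's theorem,
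\begin{equation}\label{eq:fubini}
\text{for almost every sufficiently negative $c$, we have $\tilde B\in\Omega_0$ for almost every $a\in(0,1)$.}
\end{equation}
Fix such a $c$. By \eqref{eq:darboux}, $\Pi(\tilde B)$ is the set $\operatorname{spec}(-\Delta+q)\cup\{\lambda\}$ translated by $-c$. Different values of $a$ give different values of $\lambda$, which contradicts the choice of $\Omega_0$.

Finally let $m<3$, and suppose that $\Pi$ is number rigid. Then there is a set $\Omega_0$ of full measure on which no spectrum is obtained from another by removing one point and adding two. We have $W^2+W'=|x|^m-r_1+2W'$, and $W''\in L^2(\R)$ because $m<3$. By the Cameron--Martin theorem, Lemma \ref{lem:ac} therefore holds for $q=|x|^m+B$ as well. Adding a constant to $q$ merely shifts $\lambda$.

Let $\Omega_1$ be the full measure set of those $B$ for which almost every admissible transform of $|x|^m+B$ has its path in $\Omega_0$. Applying the lemma to $\Omega_1$, we find $q=|x|^m+B$ with $B\in\Omega_1$, and a transform $q_1$ of $q$ whose path also lies in $\Omega_1$. Then \eqref{eq:fubini} holds for both $q$ and $q_1$, so we can choose the same $c$ for both. This yields two paths in $\Omega_0$. Their spectra consist of $\operatorname{spec}(-\Delta+q)-c$ together with one and with two extra points, respectively. This contradiction completes the proof. \qed

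\end{document}
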